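\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\pub}{\text{published}}

\begin{document}

\title{Identifying true effects under $p$-hacking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study what the distribution of published $p$-values (the $p$-curve) reveals when researchers do $p$-hack. Researchers run a bounded but unknown number of equicorrelated two-sided $t$-tests and choose what to report by any rule based on ranks and significance levels. The rule is unknown and may depend on the true effect. With independent analyses, the $p$-curve alone identifies the joint distribution of the size of the true effect and the published $p$-value, and hence the share of significant findings that are false. The distribution of effects is unrestricted except for smoothness at zero. With any given correlation, we provide conditions under which the $p$-curve identifies the distribution of effect sizes across all studies, separates $p$-hacking from publication bias, and reveals the number of unreported analyses. The bound on search is essential: without it, every honest $p$-curve is also generated by a literature with no true effects.

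\bigskip
\noindent\textbf{Keywords:} $p$-curve, specification search, publication bias, nonparametric identification, uncertainty principle
\end{abstract}

\section{Introduction}

Evidence that a literature has been $p$-hacked leaves its readers with a harder question: which of the reported effects are real? The $p$-curve was proposed as a way of answering it \citep{simonsohn2014}. Its theory, however, has mainly been developed for detection. \citet{ekw2022} derive the shape restrictions that hold without $p$-hacking and test them. A rejection does not say how much searching took place, whether researchers or editors are responsible, or what the true effects are.

Recent work suggests that the $p$-curve cannot answer these questions. \citet{ekw2024} find that reporting the smallest of several $p$-values is hard to detect, and note that $p$-hacking and publication bias cannot be distinguished without further assumptions. \citet{faridani2026} proves that reporting the largest of several signed $t$-statistics can be observationally equivalent to honest reporting of larger effects. \citet{kudrin2025} obtains a lower bound on the share of affected results.

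We show that the $p$-curve does answer them for two-sided tests and a large class of strategies. Researchers have access to a bounded number of equicorrelated analyses and may use any rule that depends on how the results rank and on which significance thresholds they cross. The bound, the thresholds, and the rules need not be known. For independent analyses, we identify the joint distribution of effect sizes and published $p$-values (Theorem \ref{thm:main}). For any given correlation, we identify the distribution of effect sizes across all studies if there is no publication bias, or if the choice of rule is independent of the effect. In the latter case, we also separate publication bias at a known cutoff from $p$-hacking (Theorem \ref{thm:separate}). When researchers report the smallest $p$-value, we identify the joint distribution of the effect size and the number of analyses, and give a condition that identifies their correlation (Theorem \ref{thm:min}).

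These results rest on a uniqueness theorem for mixtures of powers of folded normal distribution functions (Theorem \ref{thm:unique}). It has no analog for one-sided tests. The conclusions also fail when search is unbounded (Theorem \ref{thm:unbounded}). This gives a precise answer to a question left open by \citet{ulrich2015}, namely whether a finer analysis of the $p$-curve can establish that effects are real when researchers select among several tests.

The closest identification results treat the published statistic as the only one computed. \citet[Theorem 4]{chen2026} identify the distribution of effect sizes from a range of $p$-values on which the publication probability is constant. They mention reporting the largest of many statistics as a violation of their model, which also underlies the false discovery estimates of \citet{jager2014}. \citet{andrews2019} identify publication bias using replications or independence of effects and standard errors. We use only the $p$-values. To our knowledge, ours is the first nonparametric identification result based on $p$-values alone that allows selection among several analyses.\footnote{\citet{anderson1977} identify the parameters of finitely many independent normal variables from the distribution of their maximum. Here the mean is random with an unknown distribution, and the number of variables and the selection rule are unknown as well.}

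\section{The p-curve based on general reporting rules}

\subsection{Setup}

A study has a true effect $h\in\R$ and a reporting rule $R$. The researcher has access to $\bar M$ analyses with $t$-statistics and $p$-values
\begin{equation}\label{eq:model}
T_j=h+\sqrt{\rho}\,W+\sigma Z_j,\qquad P_j=2\bigl(1-\Phi(|T_j|)\bigr),\qquad j=1,\dots,\bar M,
\end{equation}
where $\sigma:=\sqrt{1-\rho}$, and $\Phi$ and $\phi$ are the standard normal distribution function and density. Write $cv(p):=\Phi^{-1}(1-p/2)$.

\begin{assumption}[Bounded search]\label{ass:search}
$\bar M$ is finite, $\rho\in[0,1)$ is common to all studies, and $W,Z_1,\dots,Z_{\bar M}$ are independent standard normal variables that are independent of $(h,R)$.
\end{assumption}

Given $h$, each $T_j$ is $\mathcal N(h,1)$, and any two have correlation $\rho$. The case $\rho=0$ is the search across independent data sets in \citet[Section 3]{ekw2022}. Positive values of $\rho$ arise in the covariate selection example of \citet{ekw2024} and in \citet{faridani2026}. We write
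\[
\Lambda:=|h+\sqrt{\rho}\,W|
\]
for the size of the component that all analyses share. For independent analyses, $\Lambda=|h|$ is the size of the true effect.

Fix a finite set of \emph{thresholds} in $(0,1)$, such as $\{0.01,0.05,0.1\}$. The \emph{pattern} of $(P_1,\dots,P_{\bar M})$ consists of their ranking and the position of each $P_j$ relative to each threshold.

\begin{assumption}[Ordinal rules]\label{ass:rule}
$R$ is a map from patterns to $\{0,1,\dots,\bar M\}$. If its value is $j\ge1$, then $P:=P_j$ is published. If its value is $0$, nothing is published. Publication has positive probability.
\end{assumption}

Honest reporting is the rule that always selects $j=1$. The \emph{minimum approach} reports the smallest of the first $M\le\bar M$ $p$-values. The \emph{threshold approach} stops at the first significant result and reports the smallest of the $M$ $p$-values if there is none. These are the two approaches studied by \citet{ekw2024}. Other ordinal rules report the median, or publish only when two of three analyses are significant. Because $R$ is random, Assumption \ref{ass:rule} covers randomized strategies and publication probabilities that are step functions of $P$, as in \citet{hedges1992}. The dependence between $R$ and $h$ is unrestricted.

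\begin{definition}[Regularity]
A finite signed measure on $\R$ is \emph{regular} if, in some neighborhood of zero, it is the sum of a point mass at zero and a measure with an infinitely differentiable density. Either part may vanish.
\end{definition}

\begin{assumption}[Smoothness at zero]\label{ass:reg}
If $\rho=0$, then for every rule $r$ the symmetric measure $B\mapsto\Pr(h\in B,R=r)+\Pr(-h\in B,R=r)$ is regular.
\end{assumption}

Assumption \ref{ass:reg} imposes nothing when $\rho>0$, and nothing away from zero when $\rho=0$. It allows a positive share of true nulls and holds for finite mixtures of point masses and normal, half-normal, and Student distributions. It excludes symmetrized densities with a kink or a pole at zero.

A \emph{literature} consists of $\bar M$, the thresholds, $\rho$, and the joint distribution of $(h,R)$. Its \emph{$p$-curve} $g$ is the density of $P$ given publication. A parameter is \emph{identified} under a set of conditions if it takes the same value in any two literatures that satisfy the conditions and have the same $p$-curve. The two literatures may differ in $\bar M$ and in their thresholds. An \emph{honest $p$-curve} is the density of $P_1$ under some distribution $\Pi$ of $h$,
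\begin{equation}\label{eq:honest}
g(p)=\int \cosh\bigl(h\,cv(p)\bigr)e^{-h^2/2}\,d\Pi(h).
\end{equation}

\subsection{Properties of p-curves based on ordinal rules}

Let $F_\lambda(x):=\Phi(x-\lambda)-\Phi(-x-\lambda)$. For $x\ge0$, this is the folded normal distribution function. Between two thresholds, an ordinal rule can only produce a mixture of its powers.

\begin{lemma}\label{lem:form}
Let Assumptions \ref{ass:search}--\ref{ass:reg} hold, and let $\mathcal I\subset(0,1)$ be an open interval containing no threshold. There are regular symmetric finite signed measures $\mu_1,\dots,\mu_{\bar M}$ such that, for all Borel sets $B$ and all $p<p'$ in $\mathcal I$,
\begin{multline}\label{eq:form}
\Pr(\Lambda\in B,\ p<P\le p'\mid\pub)\\
=\sum_{m=1}^{\bar M}\int_{\{\sigma|\lambda|\in B\}}\Bigl[F_\lambda\bigl(cv(p)/\sigma\bigr)^m-F_\lambda\bigl(cv(p')/\sigma\bigr)^m\Bigr]d\mu_m(\lambda).
\end{multline}
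\end{lemma}

The data reveal the left side of \eqref{eq:form} only for $B=[0,\infty)$. This is a single function of one variable, whereas the right side involves $\bar M$ unknown measures. The next theorem shows that the single function determines all of them.

\begin{theorem}[Uniqueness]\label{thm:unique}
Let $\mu_1,\dots,\mu_{\bar M}$ be symmetric finite signed measures on $\R$, and let $\mu_m$ be regular for $m\ge2$. If
\[
x\mapsto\sum_{m=1}^{\bar M}\int F_\lambda(x)^m\,d\mu_m(\lambda)
\]
is constant on a nonempty open interval, then $\mu_1=\dots=\mu_{\bar M}=0$.
\end{theorem}

The proof continues the sum to imaginary arguments $x=iy$. There $F_\lambda(iy)^m$ grows like $e^{my^2/2}$ and oscillates like $\cos(y\lambda)^m$. Averaging over $\lambda$ exploits the oscillation to reduce the growth, and for one-sided tests this can make a high power look like the first. For two-sided tests, the oscillations from the two tails partly offset each other, so that $\cos(y\lambda)^m$ always contains a term of frequency zero or one. The uncertainty principle of \citet{hardy1933} limits how much cancellation such a term permits. The main work is to show that the higher frequencies cannot cancel it. The highest power then grows too fast to be offset by the lower ones.

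\subsection{Identification of true effects}

\begin{theorem}[Published effects]\label{thm:main}
Under Assumptions \ref{ass:search}--\ref{ass:reg} and for given $\rho$, the joint distribution of $(\Lambda,P)$ among published results is identified. More precisely, consider two literatures with the same $\rho$, and let $\mathcal I$ be an open interval containing no threshold of either. If their $p$-curves satisfy $g=c\tilde g$ for some $c>0$ on a nonempty open subinterval of $\mathcal I$, then their joint distributions of $(\Lambda,P)$ differ by the same factor $c$ on $[0,\infty)\times\mathcal I$.
\end{theorem}

For independent analyses, Theorem \ref{thm:main} identifies the distribution of $|h|$ given a published $p$-value. It therefore identifies the false discovery rate $\Pr(h=0\mid P\le\alpha,\pub)$ and the probability that an honest replication of a significant finding is significant. Both require only the $p$-curve on $(0,\alpha)$. Neither requires knowing or recovering the rules.

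We next turn to the effects in all studies, published or not. For this purpose we separate researchers from editors. Suppose that $R$ always selects an analysis, and that the selected result is published with probability $\omega(P)$. The unknown function $\omega$ is positive and constant between thresholds.

\begin{theorem}[$P$-hacking and publication bias]\label{thm:separate}
Let Assumptions \ref{ass:search}--\ref{ass:reg} hold with $\rho$ given, and let publication be governed by $\omega$ as above.
\begin{enumerate}[label=(\roman*)]
\item If $\omega$ is constant, the distribution of $|h|$ is identified. Moreover, $g$ is an honest $p$-curve only if it equals the $p$-curve that the same studies would have produced under honest reporting.
\item Suppose that $R$ is independent of $h$. If $\rho=0$, suppose also that the support of $|h|$ has a finite accumulation point. Then the distribution of $|h|$ across all studies and the joint distribution of $(|h|,P)$ among published results are identified.
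\item If, in addition to the conditions in (ii), $\omega$ can jump only at a known level $\alpha$, then $\omega$ is identified up to scale.
\end{enumerate}
\end{theorem}

Part (i) says that, absent publication bias, any ordinal strategy that changes the $p$-curve is detectable. Under the conditions of Part (iii), three curves are identified: the honest curve \eqref{eq:honest}, the curve after $p$-hacking but before publication (which is proportional to $g/\omega$), and the published curve $g$. The total distortion can thus be divided between researchers and editors.

Some heterogeneity in $h$ is needed for this division. Let $h$ be constant, let $\rho=0$, and set $q=\Pr(P_1>\alpha)$. Reporting $P_1$ if it is significant and $P_2$ otherwise yields the same $p$-curve as honest reporting with insignificant results published at the relative rate $q/(1+q)$.\footnote{\citet[Section 3.3]{moss2020} discuss a related equivalence between their models of $p$-hacking and publication bias.}

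The restriction to ordinal rules cannot be dropped either. Rules that use the signs of the statistics, and publication probabilities that vary smoothly with them, can produce honest $p$-curves with different true effects \citep[Sections 2.2 and 2.5]{faridani2026}.

\section{The p-curve based on the smallest p-value}

We now recover the search itself. Let $M\le\bar M$ be the number of analyses a researcher is willing to run, with $M=1$ for honest researchers, and leave its dependence on $h$ unrestricted. Let $g^{\min}$ be the density of $\min_{j\le M}P_j$. We suppose that the published $p$-curve is a positive multiple of $g^{\min}$ on a known open interval $\mathcal I$, and impose nothing outside $\mathcal I$.

Under the minimum approach, this holds on any interval where the publication probability is a positive constant. Under the threshold approach, or any mixture of the two, it holds on any such interval of insignificant $p$-values.

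\begin{theorem}[Number of analyses]\label{thm:min}
Let Assumptions \ref{ass:search} and \ref{ass:reg} hold with $M$ in place of $R$, and let $g$ be a positive multiple of $g^{\min}$ on $\mathcal I$.
\begin{enumerate}[label=(\roman*)]
\item For given $\rho$, the joint distribution of $(|h|,M)$ is identified.
\item If $\Pr(M>1)>0$, then $g$ is not proportional on $\mathcal I$ to any honest $p$-curve.
\item If $\Pr(M\text{ is even})>0$, then $\rho$ is identified as well.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:min} identifies the share of researchers who search, how much they search, and whether they search more when effects are small. Under the minimum approach, it also identifies an otherwise arbitrary publication probability up to scale, as $g/g^{\min}$.

Part (ii) contrasts with the one-sided case. For fixed $M$, \citet{faridani2026} shows that reporting $\max_{j\le M}T_j$ is undetectable whenever $h$ has an independent normal component with variance at least $(1-\rho)(1-1/M)$. In those same literatures, reporting $\max_{j\le M}|T_j|$ is detectable.

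Some information about $M$ survives without a common mean or a common correlation.

\begin{lemma}\label{lem:parity}
Replace \eqref{eq:model} by $(T_1,\dots,T_M)'\sim\mathcal N(\mathbf h,\Sigma)$ given $(M,\mathbf h,\Sigma)$. Let $(M,\mathbf h,\Sigma)$ have any distribution such that $M$ is bounded and the eigenvalues of the correlation matrix $\Sigma$ are bounded away from zero. If $g$ is a positive multiple of $g^{\min}$ on $\mathcal I$, then $\Pr(M\text{ is even})$ is identified.
\end{lemma}

Finally, we show why search must be bounded. \citet[Theorem 2]{ekw2022} prove that the honest $p$-curve \eqref{eq:honest} is completely monotone, meaning that $(-1)^kg^{(k)}\ge0$ on $(0,1)$ for all $k\ge0$. They use this as a testable restriction. It also has the following consequence.

\begin{theorem}[Unbounded search]\label{thm:unbounded}
For every honest $p$-curve $g$, there is a distribution of $M$ on the positive integers such that $g$ is the density of the smallest $p$-value from $M$ independent analyses with $h=0$. The mean of $M$ is infinite unless $g$ is uniform.
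\end{theorem}

Thus, if the number of analyses is unrestricted, no honest $p$-curve is evidence of any true effect. If it is bounded, even by an unknown constant, Theorem \ref{thm:min} recovers the whole distribution of effect sizes.

\section{Confidence intervals for true effects}

Identification turns a confidence band for the $p$-curve into consistent confidence intervals. We use the $F$-localization construction of \citet{ignatiadis2022}, which \citet{chen2026} apply to publication bias.

Fix $\rho$, $\bar M$, the thresholds, and constants $\underline\omega\in(0,1]$ and $\delta>0$. Let $\Theta$ be the set of distributions $\theta$ of $(h,R)$ such that $\Pr(\pub\mid h)\ge\underline\omega$ almost surely and, if $\rho=0$, $\Pr(0<|h|<\delta)=0$. Consider a parameter
\[
\psi(\theta):=E_\theta[\xi(\Lambda,P)\mid\pub],
\]
where $\xi$ is bounded and measurable. If $\rho=0$, we require $\xi(\cdot,p)$ to be continuous on $\{0\}\cup[\delta,\infty)$. An example is $\xi(\lambda,p)=1\{\lambda=0,\,p\le0.05\}$.

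Let $G_\theta$ be the distribution function of the published $p$-values, and let $\hat G$ be the empirical distribution function of $n$ independent draws from $G_{\theta_0}$. Define
\[
\mathcal C_n:=\Bigl\{\psi(\theta):\ \theta\in\Theta,\ \|G_\theta-\hat G\|_\infty\le\sqrt{\log(2/\alpha_0)/(2n)}\Bigr\}.
\]
The endpoints of $\mathcal C_n$ are the values of linear-fractional programs in $\theta$.

\begin{theorem}[Coverage and consistency]\label{thm:ci}
Let Assumptions \ref{ass:search}--\ref{ass:rule} hold and $\theta_0\in\Theta$. Then $\Pr(\psi(\theta_0)\in\mathcal C_n)\ge1-\alpha_0$ for every $n$, and $\sup_{c\in\mathcal C_n}|c-\psi(\theta_0)|\to0$ almost surely, where $\sup\emptyset:=0$.
\end{theorem}

We do not establish a rate of convergence. Identification relies on analytic continuation and includes normal deconvolution as a special case, so the intervals may be wide even in large samples.

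\section{Conclusion}

For two-sided $t$-tests, bounded search based on ranks and significance levels does not erase the information that the $p$-curve carries about true effects. We give conditions under which the $p$-curve identifies the effects behind published findings, the separate contributions of $p$-hacking and publication bias, and the number of unreported analyses. Our analysis treats the $t$-statistics as exactly normal. Except in Lemma \ref{lem:parity}, it assumes a common correlation, which must be known unless Theorem \ref{thm:min}(iii) applies. We leave open whether Assumption \ref{ass:reg} can be removed and how fast the identified parameters can be estimated.

\appendix

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:form}}

Let $X_j:=|T_j|/\sigma$. Given $R$ and $(h+\sqrt\rho\,W)/\sigma=\lambda$, the $X_j$ are independent with distribution function $F_\lambda$. The map $p\mapsto cv(p)/\sigma$ turns the thresholds into cutoffs $0=c_0<c_1<\dots<c_{L+1}=\infty$, and sends $\mathcal I$ into one cell $(c_l,c_{l+1})$.

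Consider a pattern with $n_i$ statistics in cell $i$. Suppose rule $r$ selects a statistic in cell $l$, with $a$ statistics in that cell below it and $b$ above it. The probability that this pattern occurs and the selected statistic lies in $dx$ is
\[
\frac{[F_\lambda(x)-F_\lambda(c_l)]^a\,[F_\lambda(c_{l+1})-F_\lambda(x)]^b}{a!\,b!}\prod_{i\ne l}\frac{[F_\lambda(c_{i+1})-F_\lambda(c_i)]^{n_i}}{n_i!}\;F_\lambda'(x)\,dx .
\]
Summing over patterns gives $\sum_{m=1}^{\bar M}Q_{r,m}(\lambda)\,\partial_x[F_\lambda(x)^m]\,dx$, where $Q_{r,m}$ is a polynomial in $F_\lambda(c_1),\dots,F_\lambda(c_L)$. Each $Q_{r,m}$ is thus bounded, even, and smooth.

Let $\pi_r$ be the symmetrization of $B\mapsto\Pr((h+\sqrt\rho\,W)/\sigma\in B,R=r)$. It is regular, by Assumption \ref{ass:reg} if $\rho=0$ and by normal convolution if $\rho>0$. There are finitely many rules, so $\mu_m:=\sum_rQ_{r,m}\pi_r/\Pr(\pub)$ is regular and satisfies \eqref{eq:form}. \qed

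\subsection{Proof of Theorem \ref{thm:unique}}\label{app:unique}

For a measure $\eta$ with all exponential moments, let $\hat\eta(z):=\int e^{iz\lambda}d\eta(\lambda)$, $z\in\mathbb C$. A bound holds \emph{on strips} if, for each fixed $a>0$, it holds uniformly in $|\im z|\le a$ as $|\re z|\to\infty$. It holds \emph{on half-strips} if the same is true as $\re z\to+\infty$. The constant $C$ may change from line to line.

We have $F_\lambda(x)=x\int_{-1}^1\phi(x\tau-\lambda)d\tau$ and $|\phi(z-\lambda)|\le(2\pi)^{-1/2}e^{(\im z)^2/2}$ for real $\lambda$. Hence $S_j(x):=\int F_\lambda(x)^jd\mu_j(\lambda)$ is entire, and
\begin{equation}\label{eq:growth}
|S_j(x)|\le C|x|^je^{j(\im x)^2/2}.
\end{equation}
The entire function $\sum_jS_j$ is constant on an interval and vanishes at zero, so it vanishes on $\mathbb C$.

Suppose that some $\mu_j$ is nonzero, and let $m$ be the largest such index. Put $\nu:=e^{-m\lambda^2/2}\mu_m$ and $u:=\hat\nu$. The function $u$ is entire, even, and not identically zero, and
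\begin{equation}\label{eq:ubound}
|u(z)|\le Ce^{(\im z)^2/(2m)}.
\end{equation}
Since $\phi(iy\tau-\lambda)=(2\pi)^{-1/2}\exp(y^2\tau^2/2+iy\tau\lambda-\lambda^2/2)$,
\[
S_m(iy)=\frac{(iy)^m}{(2\pi)^{m/2}}\int_{[-1,1]^m}e^{y^2|\tau|^2/2}\,u\Bigl(y\sum_j\tau_j\Bigr)d\tau .
\]
If $m=1$, then $\int_{-y}^ye^{t^2/2}u(t)dt=0$ for all $y>0$. Differentiating and using evenness gives $u=0$, a contradiction. From now on, $m\ge2$.

Split the cube into orthants by writing $\tau_j=\varepsilon_j(1-d_j)$ with $\varepsilon\in\{-1,1\}^m$ and $d\in[0,1]^m$. Define
\[
k=k(\varepsilon):=\sum_j\varepsilon_j,\qquad \bar d:=\sum_jd_j,\qquad \gamma(t):=t-\frac{t^2}2,\qquad\Gamma(d):=\sum_j\gamma(d_j).
\]
Then $\Gamma(d)\ge\bar d/2$ and $|k-\varepsilon'd|\le m$. Let $J(y):=\int_0^1e^{-y^2\gamma(t)}dt$. By dominated convergence, $y^2J(y)\to1$ as $|y|\to\infty$ in the sector $|\arg y|\le\pi/8$. For large $y$ in this sector, define
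\[
A_\varepsilon(y):=J(y)^{-m}\int_{[0,1]^m}e^{-y^2\Gamma(d)}\,u\bigl(y(k-\varepsilon'd)\bigr)\,dd ,
\]
so that
\begin{equation}\label{eq:SA}
S_m(iy)=\frac{(iy)^m}{(2\pi)^{m/2}}\,e^{my^2/2}J(y)^m\sum_\varepsilon A_\varepsilon(y).
\end{equation}
Because $S_m=-\sum_{j<m}S_j$, the bound \eqref{eq:growth} gives
\begin{equation}\label{eq:small}
\sum_\varepsilon A_\varepsilon(y)=O\bigl(|y|^{2m}e^{-(\re y)^2/2}\bigr)\quad\text{on half-strips}.
\end{equation}
We derive a contradiction from \eqref{eq:small} using three auxiliary lemmas. Let $u_0:=\nu(\{0\})$.

\begin{lemma}\label{lem:local}
Suppose that $u(z)-u_0=O(|z|^{-s})$ on strips for an integer $s\ge0$. If $k(\varepsilon)\ne0$ or $s=0$, then $A_\varepsilon(y)=u(ky)+O(|y|^{-s-1})$ on half-strips.
\end{lemma}

\begin{proof}
By Cauchy's estimate, $u'(z)=O(|z|^{-s})$ on strips. Let $|\im y|\le a$. The segment from $ky$ to $y(k-\varepsilon'd)$ lies in the strip of half-width $ma$. If $k\ne0$ and $\bar d\le1/2$, its points have modulus at least $|y|/2$. Hence, in both cases,
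\[
|u(y(k-\varepsilon'd))-u(ky)|\le C|y|^{1-s}\bar d\qquad\text{for }\bar d\le1/2 .
\]
This region contributes at most $C|y|^{2m+1-s}\int e^{-\re(y^2)\bar d/2}\,\bar d\,dd=O(|y|^{-s-1})$ to $A_\varepsilon(y)-u(ky)$. Since $u$ is bounded on strips, the region $\bar d>1/2$ contributes $O(|y|^{2m}e^{-\re(y^2)/4})$.
\end{proof}

\begin{lemma}\label{lem:decay}
For every $s\ge0$, $u(z)-u_0=O(|z|^{-s})$ on strips.
\end{lemma}

\begin{proof}
The claim holds for $s=0$ by \eqref{eq:ubound}. Assume that it holds for an integer $s$. Let $\mathcal D_t\eta$ denote the image of $\eta$ under $\lambda\mapsto t\lambda$, and define
\[
\|\eta\|_a:=\sup_{|\im z|\le a}(1+|z|)^{s+1}|\hat\eta(z)| .
\]
Note that $\|\mathcal D_t\eta\|_a\le t^{-s-1}\|\eta\|_a$ for $t\in(0,1]$.

\medskip\noindent\textit{Step 1: A sum of dilations of $\nu$.} Let $N_k$ be the number of $\varepsilon$ with $|k(\varepsilon)|=k$, and put $\kappa:=\sum_{k=1}^mN_k\mathcal D_k\nu$. Here $N_m=2$ and $\sum_kN_k\le2^m$. By \eqref{eq:small} and Lemma \ref{lem:local},
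\[
\hat\kappa(y)=-\sum_{\varepsilon:\,k(\varepsilon)=0}A_\varepsilon(y)+O(|y|^{-s-1})\quad\text{on half-strips}.
\]
The remainder is analytic, so its derivatives satisfy the same bound.

Let $k(\varepsilon)=0$ and $|\arg y|\le\pi/8$. Then $\re(y^2)-(\im y)^2\ge|y|^2/2$. By \eqref{eq:ubound} and $\bar d^2\le m\bar d$, the integrand of $A_\varepsilon$ is at most $Ce^{-|y|^2\bar d/4}$ in modulus. Thus $A_\varepsilon$ is bounded for large $y$ in the sector. Cauchy's estimate on discs of radius $|y|/10$ gives $A_\varepsilon^{(s+1)}(y)=O(|y|^{-s-1})$ on half-strips.

As $\hat\kappa$ is even, $\hat\kappa^{(s+1)}(z)=O(|z|^{-s-1})$ on strips. That is, $\|\lambda^{s+1}\kappa\|_a<\infty$ for every $a$.

\medskip\noindent\textit{Step 2: The tail of $\kappa$.} Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Put $\chi_r(\lambda):=\chi(\lambda/r)$. By regularity, there is $r_0>0$ such that $\nu-u_0\delta_0$ has a smooth density on $(-2r_0,2r_0)$, where $\delta_0$ is the unit mass at zero.

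For $r\ge r_0$, the function $b_r(\lambda):=\chi_r(\lambda)\lambda^{-s-1}e^{-\lambda}$ and its first $s+3$ derivatives have $L^1$ norms at most $Ce^{-r/2}$. Hence $|\hat b_r(t)|\le Ce^{-r/2}(1+|t|)^{-s-3}$ for real $t$. Fourier inversion gives
\[
\widehat{\chi_r\kappa}(z)=\frac1{2\pi}\int\hat b_r(t)\;\widehat{\lambda^{s+1}\kappa}(z-t-i)\,dt .
\]
Since $1+|z|\le(2+|t|)(1+|z-t-i|)$, Step 1 implies
\begin{equation}\label{eq:tail}
\|\chi_r\kappa\|_a\le Ce^{-r/2}\qquad\text{for all }r\ge r_0,
\end{equation}
where $C$ does not depend on $r$.

\medskip\noindent\textit{Step 3: Solving for $\nu$.} We have $\chi_r\mathcal D_t\eta=\mathcal D_t(\chi_{r/t}\eta)$. Solving the definition of $\kappa$ for its term $k=m$ therefore yields
\[
\chi_r\nu=\frac12\mathcal D_{1/m}(\chi_{mr}\kappa)-\sum_{k=1}^{m-1}\frac{N_k}2\,\mathcal D_{k/m}(\chi_{mr/k}\nu).
\]
Start at $r=r_0$ and substitute this identity repeatedly into its last sum. Let $q:=m/(m-1)>1$. After $j$ rounds, the terms that still contain $\nu$ are multiples of $\mathcal D_t(\chi_{r_0/t}\nu)$ with $m^{-j}\le t\le q^{-j}$, and their coefficients have absolute sum at most $2^{mj}$. For $|\im z|\le a$, their combined transform at $z$ is bounded by
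\[
2^{mj}\int_{\lambda\ge r_0q^j/2}e^{a\lambda-m\lambda^2/2}\,d|\mu_m|(\lambda),
\]
which tends to zero as $j\to\infty$. By \eqref{eq:tail}, the terms containing $\kappa$ that arise in round $j+1$ have total norm at most $C\,2^{mj}m^{(j+1)(s+1)}e^{-r_0q^j/2}$. This is summable in $j$. Hence $\|\chi_{r_0}\nu\|_a<\infty$.

By symmetry, the same holds for $\chi_{r_0}(-\lambda)\nu$. The rest of $\nu$ is $u_0\delta_0$ plus a smooth density with compact support, whose transform decays faster than any power on strips. This proves the claim for $s+1$.
\end{proof}

\begin{lemma}\label{lem:odd}
Let $m\ge3$ be odd. Let $u$ be an even entire function that satisfies \eqref{eq:ubound} and decays faster than any power on $\R$. If \eqref{eq:small} holds for real $y\to\infty$, then $u=0$.
\end{lemma}

\begin{proof}
Suppose that $u\ne0$. We locate points at which $|u|$ is large relative to a weight, in the spirit of P\'olya peaks, and pass to a limit after rescaling around them.

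\medskip\noindent\textit{Step 1: $|u(t)|e^{t^2/4}$ is unbounded on $\R$.} This step is a case of Hardy's theorem. If the claim failed, $V(z):=u(z)e^{z^2/5}$ would tend to zero along the real axis. By \eqref{eq:ubound} and $m\ge3$,
\[
|V(z)|\le C\exp\bigl((\re z)^2/5-(\im z)^2/30\bigr).
\]
So $V$ would be bounded where $(\im z)^2\ge6(\re z)^2$. The real axis divides the rest of the plane into four sectors of angle $\arctan\sqrt6<\pi/2$. Since $V$ has order at most two, the Phragm\'en--Lindel\"of principle would bound it in these sectors as well. Liouville's theorem would give $V=0$.

\medskip\noindent\textit{Step 2: Choice of points.} For an integer $n\ge1$ and $Y>0$, let
\[
w(t):=(1+t^2)^n\exp\Bigl(\frac{t^2}{4(1+t^2/Y^2)}\Bigr),\qquad\frac{w'(t)}{w(t)}=\frac{2nt}{1+t^2}+\frac{t}{2(1+t^2/Y^2)^2}.
\]
The function $|u|w$ is even and vanishes at infinity, so it attains its maximum over $\R$ at some $y\ge0$. By Step 1, this maximum tends to infinity as $Y\to\infty$. On $[0,8n]$, $|u|w$ is bounded uniformly in $Y$. We can therefore choose $Y=Y_n$ such that $y=y_n>8n$ and $|u(y)|w(y)\ge1$.

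For $0\le t\le y$,
\[
\log w(y)-\log w(t)\le n(y-t)+(y^2-t^2)/4\le3(y^2-t^2)/8 .
\]
Also, $w(0)=1$, $w$ increases in $|t|$, and $w(y)/w(2y)\le2^{-n}$. With $x_+:=\max(x,0)$, it follows that
\begin{align}
|u(y)|&\ge e^{-3y^2/8},\label{eq:p1}\\
|u(t)|&\le|u(y)|\,e^{3(y^2-t^2)_+/8}&&\text{for }t\in\R,\label{eq:p2}\\
|u(t)|&\le2^{-n}|u(y)|&&\text{for real }|t|\ge2y.\label{eq:p3}
\end{align}

\medskip\noindent\textit{Step 3: Compactness.} On the disc $|z-y|\le y/2$ we have $\re(z^2)>0$. Hence $w$ is analytic and nonzero there, and $|w'/w|\le4n/y+3y/4\le y$. Let $U(z):=u(z)w(z)/(u(y)w(y))$. On the real diameter, $|U|\le1$. On the whole disc, \eqref{eq:ubound} and \eqref{eq:p1} give, for large $n$,
\[
|U|\le C\exp(y^2/24+3y^2/8+y^2/2)\le e^{y^2}.
\]
In the upper or lower half-disc, the harmonic measure of the semicircle at $z$ is
\[
\frac2\pi\arctan\frac{y|\im z|}{y^2/4-|z-y|^2},
\]
which is at most $4|\im z|/y$ for $|z-y|\le y/4$. The maximum principle for $\log|U|$ \citep[the two-constants theorem; see][Section 4.3]{ransford1995} gives $\log|U(z)|\le4y|\im z|$ for such $z$.

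Consequently, $\zeta_n(v):=u(y+v/y)/u(y)$ satisfies $|\zeta_n(v)|\le e^{5|v|}$ for complex $|v|\le y^2/4$. By Montel's theorem, a subsequence converges locally uniformly to an entire function $\zeta$ with $\zeta(0)=1$. By \eqref{eq:p2}, $|\zeta(v)|\le e^{3|v|/4}$ for real $v$.

\medskip\noindent\textit{Step 4: The limiting equation.} Fix $x\in\R$ and put $\tilde y:=y+x/y$, so that $y^2-\tilde y^2\le2|x|$. By \eqref{eq:small} and \eqref{eq:p1},
\begin{equation}\label{eq:zero}
\sum_\varepsilon A_\varepsilon(\tilde y)/u(y)\to0\qquad\text{as }n\to\infty.
\end{equation}
Since $m$ is odd, $|k|\ge1$ for every $\varepsilon$. The argument $t=\tilde y(k-\varepsilon'd)$ of $u$ in $A_\varepsilon(\tilde y)$ thus satisfies $|t|\ge\tilde y(1-\bar d)_+$. The function $\gamma(\min(\cdot,1))$ is concave on $[0,\infty)$ and vanishes at zero, so it is subadditive. Therefore
\[
(\tilde y^2-t^2)_+\le2\tilde y^2\gamma(\min(\bar d,1))\le2\tilde y^2\Gamma(d).
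\]
By \eqref{eq:p2}, $|u(t)/u(y)|\le\exp(3|x|/4+3\tilde y^2\Gamma(d)/4)$.

Substitute $d=v/\tilde y^2$ in $A_\varepsilon(\tilde y)/u(y)$. The factor in front becomes $(\tilde y^2J(\tilde y))^{-m}$, which tends to one. The integrand is dominated by $\exp(3|x|/4-\sum_jv_j/8)$, and $t=k\tilde y-\varepsilon'v/\tilde y$. For $|k|\ge3$, the integrand tends to zero by \eqref{eq:p3}. For $k=1$, it tends to $e^{-\sum_jv_j}\zeta(x-\varepsilon'v)$ along the subsequence. All terms with $|k|=1$ are equal, by permutation symmetry and evenness of $u$. So \eqref{eq:zero} yields, for any $\varepsilon$ with $k=1$,
\[
\int_{[0,\infty)^m}e^{-\sum_jv_j}\,\zeta(x-\varepsilon'v)\,dv=0\qquad\text{for all }x\in\R .
\]
The left side is obtained from $\zeta$ by $m$ applications of the operators $\mathcal L_\pm f(x):=\int_0^\infty e^{-v}f(x\mp v)dv$. These preserve the class of continuous functions that are $O(e^{3|x|/4})$. They are injective on this class because $(1\pm d/dx)\mathcal L_\pm f=f$. Thus $\zeta=0$ on $\R$, contradicting $\zeta(0)=1$.
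\end{proof}

We can now finish the proof of Theorem \ref{thm:unique}. By Lemmas \ref{lem:local} and \ref{lem:decay}, $A_\varepsilon(y)=u_0+O(y^{-s})$ for every $s$ whenever $k(\varepsilon)\ne0$.

If $m$ is odd, this applies to every $\varepsilon$, and \eqref{eq:small} gives $u_0=0$. Lemmas \ref{lem:decay} and \ref{lem:odd} then give $u=0$, a contradiction.

If $m$ is even, the terms with $k(\varepsilon)=0$ all equal a single function $A_0$. By \eqref{eq:small}, $A_0(y)$ converges to a constant faster than any power of $1/y$. The function $u$ is not constant, since otherwise $\sum_\varepsilon A_\varepsilon=2^mu\ne0$. It is even and has bounded derivatives on $\R$. So there are $j\ge1$ and $\beta\ne0$ with $u(t)=u(0)+\beta t^{2j}+O(|t|^{2j+1})$ uniformly on $\R$. Substituting $d=v/y^2$ and using dominated convergence,
\[
y^{2j}\bigl(A_0(y)-u(0)\bigr)\to\beta\int_{[0,\infty)^m}e^{-\sum_iv_i}(\varepsilon'v)^{2j}dv\ne0 .
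\]
Thus $A_0$ converges only at a polynomial rate, again a contradiction. \qed

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:separate}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma \ref{lem:form} to both literatures on $\mathcal I$, adding zero measures so that both have the same number of terms. Taking $B=[0,\infty)$ in \eqref{eq:form} shows that $\sum_m\int F_\lambda(x)^m\,d(\mu_m-c\tilde\mu_m)(\lambda)$ is constant on an interval. By Theorem \ref{thm:unique}, $\mu_m=c\tilde\mu_m$ for all $m$. The claim for $\mathcal I$ follows from \eqref{eq:form} with general $B$. If $g=\tilde g$ on $(0,1)$, apply this to each interval between consecutive thresholds of the two literatures. The thresholds themselves have probability zero.
\end{proof}

An honest literature can be written in the form \eqref{eq:model} with any $\rho$, and it satisfies \eqref{eq:form} with $\mu_m=0$ for $m\ge2$. Theorem \ref{thm:unique} does not require $\mu_1$ to be regular. The preceding proof therefore remains valid when one of the two literatures is honest with an arbitrary distribution of effects.

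\begin{proof}[Proof of Theorem \ref{thm:separate}]
The distribution of $\Lambda$ determines that of $|h|$, because $E\cos(t\Lambda)=e^{-\rho t^2/2}E\cos(th)$.

\medskip\noindent\textit{Claim (i):} If $\omega$ is constant, $\Lambda$ has the same distribution among published studies as among all studies, so Theorem \ref{thm:main} identifies it. By the remark above, if $g$ equals \eqref{eq:honest} for some $\Pi$, then $|h|$ has the same distribution under $\Pi$ as in the actual literature. The curve \eqref{eq:honest} depends only on this distribution.

\medskip\noindent\textit{Claim (ii):} Take two literatures with the same $p$-curve, and divide $(0,1)$ into cells using the thresholds of both. Let $\pi$ be the distribution of $\Lambda$ across all studies in the first literature. Let $q_l(\lambda)$ be the probability that the selected $p$-value lies in cell $l$ given $\Lambda=\lambda$, and let $\omega_l$ be the value of $\omega$ on that cell. Tildes denote the same objects in the second literature.

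Because $R$ is independent of $h$, the proof of Lemma \ref{lem:form} shows that $q_l$ is a polynomial in the functions $\lambda\mapsto F_{\lambda/\sigma}(c_i)$. These are entire and bounded by $c_i\exp((\im\lambda)^2/(2\sigma^2))$. So $q_l$ is entire of order at most two. On $\R$, $q_l\ge0$ and $\sum_lq_l=1$. Theorem \ref{thm:main} gives
\[
v_l\,q_l\,\pi=\tilde q_l\,\tilde\pi,\qquad\text{where }v_l:=\frac{\omega_l/\Pr(\pub)}{\tilde\omega_l/\widetilde{\Pr}(\pub)}>0 .
\]
Let $K:=\sum_lv_lq_l$ and $\tilde K:=\sum_l\tilde q_l/v_l$. Summing over $l$ yields $\tilde\pi=K\pi$ and $\pi=\tilde K\tilde\pi$. Hence $K\tilde K=1$ on the support of $\pi$. This support has a finite accumulation point, so $K\tilde K=1$ on $\mathbb C$.

Thus $K$ has no zeros, and by Hadamard's factorization theorem it is the exponential of a polynomial. On $\R$, $K$ lies between $\min_lv_l$ and $\max_lv_l$, so it is constant. Since $\pi$ and $\tilde\pi$ are probability measures, $K=1$ and $\pi=\tilde\pi$. This identifies the distribution of $|h|$, and hence the conditional distribution of $|h|$ given $\Lambda$.

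Given $\Lambda$, the selected $p$-value and the publication decision are independent of $|h|$. Combining the conditional distribution of $|h|$ with Theorem \ref{thm:main} identifies the distribution of $(|h|,P)$ among published results.

\medskip\noindent\textit{Claim (iii):} Now $v_l$ takes one value $v^-$ below $\alpha$ and one value $v^+$ above it. Let $q(\lambda)$ be the probability that the selected $p$-value is at most $\alpha$ given $\Lambda=\lambda$. Then $1=K=v^-q+v^+(1-q)$. We have $q(\lambda)<1$ for all $\lambda$ and $q(\lambda)\to1$ as $\lambda\to\infty$, so $q$ is not constant. Hence $v^-=v^+$, and $\omega$ is proportional to $\tilde\omega$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:min} and Lemma \ref{lem:parity}}

Let $H(x):=\Pr(\max_{j\le M}|T_j|\le x)$ for $x\ge0$. In both settings, we show that $H$ extends to an entire function. The $p$-curve on $\mathcal I$ determines $H'$ on an interval up to a positive factor. By analytic continuation, and because $H(0)=0$ and $H(+\infty)=1$, it then determines $H$ on $\mathbb C$.

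\begin{proof}[Proof of Theorem \ref{thm:min}]
Let $\mu_m$ be the symmetrization of $B\mapsto\Pr((h+\sqrt\rho\,W)/\sigma\in B,M=m)$. It is nonnegative and regular. In the notation of Appendix \ref{app:unique}, $H(x)=\sum_mS_m(x/\sigma)$, which is entire.

\medskip\noindent\textit{Claim (i):} Given $\rho$, Theorem \ref{thm:unique} shows that $H$ determines every $\mu_m$. The identity $\int\cos(t\sigma\lambda)d\mu_m(\lambda)=e^{-\rho t^2/2}E[\cos(th)1\{M=m\}]$ then determines the distribution of $(|h|,M)$.

\medskip\noindent\textit{Claim (ii):} If $g$ were proportional on $\mathcal I$ to an honest $p$-curve, then $H(x)=\int F_\lambda(x/\sigma)d\tilde\mu_1(\lambda)$ for a symmetric probability measure $\tilde\mu_1$. Theorem \ref{thm:unique} would give $\mu_m=0$ for all $m\ge2$.

\medskip\noindent\textit{Claim (iii):} Since $F_\lambda$ is odd, the even part of $H$ is $H_e(x)=\sum_{m\text{ even}}S_m(x/\sigma)$. It is nonzero if and only if $\Pr(M\text{ is even})>0$, so every observationally equivalent literature satisfies this condition too.

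Let $m$ be the largest even index with $\mu_m\ne0$, and let $\nu:=e^{-m\lambda^2/2}\mu_m$. Equation \eqref{eq:SA} and the case $s=0$ of Lemma \ref{lem:local} hold for any symmetric finite measure. They give, as $y\to+\infty$,
\[
(2\pi)^{m/2}y^me^{-my^2/2}|S_m(iy)|=\int(2\cos y\lambda)^md\nu(\lambda)+o(1).
\]
The integral is bounded in $y$. Its average over $y\in[0,Y]$ converges as $Y\to\infty$ to a limit of at least $\binom m{m/2}\nu(\R)>0$. The lower even terms are negligible by \eqref{eq:growth}. Therefore
\[
0<\limsup_{y\to\infty}\,y^me^{-my^2/(2\sigma^2)}|H_e(iy)|<\infty .
\]
At most one pair $(m,m/\sigma^2)$ can have this property for a given function $H_e$. So $H$ determines $\sigma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:parity}]
Let $f$ be the $\mathcal N(\mathbf h,\Sigma)$ density, and let $\underline\lambda>0$ bound the eigenvalues of $\Sigma$ from below. Given $(M,\mathbf h,\Sigma)$, the probability that $\max_j|T_j|\le x$ is $x^M\int_{[-1,1]^M}f(x\tau)d\tau$. For complex $x$,
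\[
|f(x\tau)|\le(2\pi\underline\lambda)^{-M/2}\exp\bigl(M(\im x)^2/(2\underline\lambda)\bigr),
\]
so the mixture $H$ is entire. The substitution $\tau\mapsto-\tau$ shows that the conditional probability is even in $x$ when $M$ is even and odd when $M$ is odd. Hence $(H(x)+H(-x))/2\to\Pr(M\text{ is even})$ as $x\to+\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:unbounded}}

By complete monotonicity, $q\mapsto g(1-q)$ is nonnegative with nonnegative derivatives of all orders on $(0,1)$, and it extends continuously to $q=0$. By Bernstein's theorem \citep[Section VII.2]{feller1971}, such a function equals a power series $\sum_{j\ge0}a_jq^j$ with $a_j\ge0$ on $[0,1)$. Put $\Pr(M=m):=a_{m-1}/m$. These numbers sum to $\int_0^1g=1$, and
\[
g(p)=\sum_{m\ge1}\Pr(M=m)\,m(1-p)^{m-1}.
\]
This is the density of the smallest of $M$ independent uniform $p$-values. By monotone convergence, $E[M]=\lim_{p\downarrow0}g(p)$. By \eqref{eq:honest}, this limit is infinite unless $\Pi=\delta_0$, in which case $g=1$. \qed

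\subsection{Proof of Theorem \ref{thm:ci}}

Coverage follows from the inequality $\Pr(\|\hat G-G_{\theta_0}\|_\infty>t)\le2e^{-2nt^2}$ \citep{massart1990}. For consistency, by the Glivenko--Cantelli theorem it suffices to show that $\psi(\theta_n)\to\psi(\theta_0)$ whenever $\theta_n\in\Theta$ and $\|G_{\theta_n}-G_{\theta_0}\|_\infty\to0$.

Let $p_b:=2(1-\Phi(b/2))$ for $b>0$. If $|h|>b$ and $|T_j-h|\le b/2$ for all $j$, then every $P_j$ is at most $p_b$. Hence
\[
\underline\omega\,{\Pr}_{\theta_n}(|h|>b)\le{\Pr}_{\theta_n}(|h|>b,\ \pub)\le G_{\theta_n}(p_b)+\bar Mp_b .
\]
There are finitely many rules, so $(\theta_n)$ is tight. Consider any subsequence with a weak limit $\theta$.

The distribution of $(T_1,\dots,T_{\bar M})$ is continuous in $h$ in total variation. If $\rho>0$, so is the distribution of $(\Lambda,T_1,\dots,T_{\bar M})$. Consequently, for each rule, the probability of publication, the probability of publishing a $p$-value of at most $p$, and the expectation of $\xi(\Lambda,P)1\{\pub\}$ are bounded continuous functions of $h$ on the closed set of permitted effects.

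The publication constraint states that $E_\theta[f(h)(1\{\pub\}-\underline\omega)]\ge0$ for all bounded continuous $f\ge0$, so it passes to the limit. Thus $\theta\in\Theta$, $G_\theta=G_{\theta_0}$, and $\psi(\theta_n)\to\psi(\theta)$ along the subsequence. Every member of $\Theta$ satisfies Assumption \ref{ass:reg}, so Theorem \ref{thm:main} gives $\psi(\theta)=\psi(\theta_0)$. \qed

\end{document}
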